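# Weighing a Single Vote: Short Proofs of the Epsilon Voting Characterizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In epsilon voting, users choose the parameter of a differentially private system by ballot. Kohli and Laskowski proved that, with at least three candidates and unrestricted preferences, the truthful, private, anonymous, non-degenerate mechanisms are exactly the randomized dictatorships with sufficiently large phantoms. We give a short, self-contained proof of this theorem, including the exact bound on the phantoms. A vote adds the same probability to whichever candidate receives it. This weight can therefore be measured at a candidate that another voter's change of vote does not touch, so it is a constant. The argument also characterizes the truthful, private mechanisms in this setting when anonymity is dropped. A second short argument proves the companion characterization of truthful, anonymous mechanisms for single-peaked preferences.**

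## I. Introduction

Every differentially private system needs a value for its privacy parameter $\epsilon$. Kohli and Laskowski [1] proposed that the people whose data are at stake should supply it. Each user votes for one value on a finite ballot, and a *chooser mechanism* turns the votes into a lottery over the ballot.

They ask four things of the chooser. It should be truthful, so that nobody gains by lying. It should be private, since a vote may itself be sensitive. It should be anonymous, treating all voters alike. Finally, it should be non-degenerate, so that the votes have some effect.

Their main theorem says that, for unrestricted preferences over three or more candidates, these requirements leave one design: add enough fixed "phantom" votes to each candidate, then draw a vote at random. The conclusion is simple, but the proof of necessity takes three lemmas and seven steps. These include an algorithm for routing between vote vectors and a parallelogram argument in $\mathbb{R}^k$. This paper is organized around one question:

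> *Why must a vote carry the same weight, no matter how everyone else votes?*

The answer has two parts. First, with the other votes fixed, truthfulness forces a vote to add the same amount of probability to whichever candidate receives it. We may therefore measure this amount at any candidate we like. Second, when another voter moves from $x$ to $y$, we measure it at a third candidate, where that move has no effect.

Our main contribution is the resulting proof of [1, Theorem 1] at full strength. It relies only on the definitions. We also give a short proof of [1, Theorem 2], which characterizes truthful, anonymous mechanisms for single-peaked preferences.

Section II reviews earlier arguments and what we take from them. Sections III and IV set out the model. Section V proves the main theorem, and Section VI treats single-peaked preferences. Section VII compares the proofs.

## II. Related Work

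Three lines of research bear on our proofs.

### A. Epsilon Voting

The model and the statements of Theorems 1 and 2 are due to Kohli and Laskowski [1]. Theirs is the only published proof of Theorem 1 that we know of. We keep their opening move, which is to test truthfulness on utilities that take two values. Our Step 1 also has a counterpart in Steps 2 and 5 of their Appendix A, which they complete after showing that the effect of a change of vote is independent of the other votes. Our point is that taking these two facts in the opposite order makes the independence immediate.

### B. Random Dictatorships and Linear Aggregation

Gibbard [2] characterized strategy-proof lotteries based on full rankings. As a corollary, credited to Sonnenschein, he showed that with at least three candidates the ex post efficient ones are random dictatorships. The method of tracking the effect of one voter's change, and showing that it is insensitive to other voters' changes, is his. Duggan [3], Tanaka [4], and Sen [5] gave direct proofs of the random dictatorship theorem, and a recent preprint [6] recovers Gibbard's theorems in a study of restricted domains. The random dictatorship theorem assumes that a unanimous favorite wins with certainty. No private mechanism has this property.

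Another route to linearity uses functional equations. Aczél, Ng, and Wagner [7] treat coordinatewise aggregation of real-valued allocations without a unanimity assumption. For anonymous, approximately unanimous voting rules, Leung, Lui, and Pass [8, Lemma 13 and Claims 14–17] approximate each candidate's probability by a function of its vote count. They then use a third candidate to compare these functions and their increments. This counting argument can be adapted to Theorem 1, and it is the shortest alternative we know. We too use a third candidate, but we need neither the counting functions nor equations among them.

### C. Single-Peaked Preferences

Moulin [9] characterized deterministic strategy-proof rules based on peaks. Ehlers, Peters, and Storcken [10] extended his work to lotteries, and Peters, Roy, Sen, and Storcken [11] decomposed such rules into deterministic ones using Farkas' lemma and network flows. The idea of recovering a rule from profiles in which every vote is extreme comes from [9], [10]. Equation (5) below is a finite, anonymous form of the representation in [10]. Section VI contributes only a brief derivation in the model of [1].

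## III. ϵ Voting Framework

### A. Votes and Lotteries

There are $n\ge 1$ voters and a ballot $B=\{\epsilon_1,\dots,\epsilon_k\}$, where $k\ge2$ and $0<\epsilon_1<\dots<\epsilon_k$. A *mechanism* is a map $g:B^n\to\Delta(B)$ from vote vectors to lotteries on $B$. We write $g(v)_z$ for the probability of a candidate $z$, and $g(v)_S$ for that of a set $S\subseteq B$. The lottery concentrated on $z$ is $\delta^z$, and the number of votes for $z$ is $n_z(v)$.

The *environment* $v_{-i}$ lists the votes of everyone but voter $i$. A *switch* is a change in a single vote. Since votes can be changed one at a time, a quantity that no switch alters is constant.

### B. Privacy and Anonymity

**Definition 1.** *Let $\lambda\in(0,1)$. A mechanism $g$ is $(\lambda,B)$ differentially private if $g(v)_z\le e^{\lambda z}g(\hat v)_z$ for all $z\in B$ whenever $v$ and $\hat v$ differ by a switch.*

**Definition 2.** *A mechanism is anonymous if permuting the votes never changes its lottery. It is non-degenerate if it is not a constant map.*

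## IV. User Model and Truthfulness

A *domain* is a set of admissible utilities $u:B\to\mathbb R$. The *unrestricted domain* contains all of them. A voter's *types* are the maximizers of her utility. As in [1], ties are allowed and every type is an honest report.

**Definition 3.** *A mechanism $g$ is truthful over a domain if*

$$u\cdot g(\alpha,v_{-i})\ \ge\ u\cdot g(\beta,v_{-i})$$

*for every voter $i$, environment $v_{-i}$, admissible $u$, maximizer $\alpha$ of $u$, and $\beta\in B$.*

Our necessity proofs use only the following special case.

**Lemma 1.** *Let $g$ be truthful over a domain containing the indicator function of $S\subseteq B$. If $x\in S$ and $y\in B$, then $g(x,v_{-i})_S\ge g(y,v_{-i})_S$, with equality when $y\in S$.*

*Proof.* Apply Definition 3 to the indicator of $S$, which $x$ maximizes. If $y\in S$, exchange $x$ and $y$. □

## V. Mechanisms Over the Unrestricted Domain

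**Theorem 1** (Kohli and Laskowski). *Let $|B|\ge3$. A mechanism $g$ is truthful over the unrestricted domain, $(\lambda,B)$ differentially private, anonymous, and non-degenerate exactly when it is a randomized dictatorship with phantoms,*

$$g(v)_z=\frac{n_z(v)+\phi_z}{n+\sum_{x\in B}\phi_x},$$

*whose phantoms satisfy $\phi_z\ge(e^{\lambda z}-1)^{-1}$ for every $z\in B$.*

*Proof.* ($\Longleftarrow$) The formula is anonymous and non-constant. Put $m=(n+\sum_x\phi_x)^{-1}>0$. Voter $i$'s expected utility is $m\,u(v_i)$ plus terms that do not involve her vote, so $g$ is truthful. A switch raises $n_z$ by at most $1$, and $1\le(e^{\lambda z}-1)\phi_z$ gives $n_z+1+\phi_z\le e^{\lambda z}(n_z+\phi_z)$. Hence $g$ is private.

($\Longrightarrow$) Lemma 1 with $S=B\setminus\{z\}$ says that

$$\text{a switch between candidates other than } z \text{ does not change the probability of } z. \tag{1}$$

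**Step 1: A vote has the same weight at every candidate.** Fix $i$ and $v_{-i}$. By (1), each candidate $z$ has the same probability, say $c_z$, whenever $i$ votes for something other than $z$. So if $i$ votes for $x$, every $z\ne x$ receives $c_z$ and $x$ receives the remainder. With $m_i=1-\sum_{z\in B}c_z$, this reads

$$g(x,v_{-i})=c+m_i\,\delta^x\qquad\text{for all }x\in B. \tag{2}$$

**Step 2: The weight does not depend on the environment.** Let another voter switch from $x$ to $y$, and choose $z\notin\{x,y\}$. In every environment, (2) gives

$$m_i=g(z,v_{-i})_z-g(x,v_{-i})_z .$$

By (1), the other voter's switch changes neither term. Thus $m_i$ is a constant.

**Step 3: Read off the formula.** By (2) and Step 2, no switch alters $g(v)-\sum_i m_i\delta^{v_i}$. So there is a fixed vector $b$ with

$$g(v)=b+\sum_{i=1}^n m_i\,\delta^{v_i}. \tag{3}$$

Each $m_i\ge0$, by Lemma 1 with $S$ a singleton. If voters $i$ and $j$ exchange distinct votes $x$ and $y$, then (3) changes by $(m_i-m_j)(\delta^y-\delta^x)$. Anonymity therefore gives the weights a common value $m$, and non-degeneracy gives $m>0$.

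Set $\phi=b/m$. Then $g(v)_z=m(n_z(v)+\phi_z)$, and summing over $z$ gives $1/m=n+\sum_x\phi_x$. Finally, apply privacy to a switch that raises $n_z$ from $0$ to $1$. It yields $1+\phi_z\le e^{\lambda z}\phi_z$, which is the required bound. □

Only truthfulness was used to reach (3), so the same proof covers voters with unequal influence.

**Corollary 1.** *Let $|B|\ge3$. A mechanism is truthful over the unrestricted domain exactly when it has the form (3), where the $b_z$ and $m_i$ are nonnegative and together sum to $1$. Such a mechanism is $(\lambda,B)$ differentially private exactly when $\max_i m_i\le(e^{\lambda z}-1)\,b_z$ for all $z\in B$.*

*Proof.* We have shown that truthfulness gives (3) with $m_i\ge0$. The number $b_z$ is the probability of $z$ when nobody votes for it, so $b_z\ge0$, and summing coordinates gives the total $1$. Conversely, under (3), voter $i$ controls only the term $m_iu(v_i)$ of her expected utility.

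If voter $i$ casts the first vote for $z$, privacy requires $b_z+m_i\le e^{\lambda z}b_z$. These inequalities also suffice, because the probability of $z$ is always at least $b_z$ and a switch by $i$ raises it by at most $m_i$. □

## VI. Mechanisms Over Single-Peaked Preferences

We now allow any $|B|\ge2$. Write $z^-$ and $z^+$ for the candidates just below and just above $z$. Let $r_z(v)$ be the number of votes that are at most $z$.

**Definition 4.** *A utility is single-peaked if it is nondecreasing up to some $\alpha\in B$ and nonincreasing from $\alpha$ on.*

Such a utility is constant between any two of its maximizers, so every type can serve as $\alpha$.

**Definition 5.** *A mechanism $g$ is a generalized randomized median if there are transfers $t_z:\{1,\dots,n\}\to[0,1]$ and base masses $\xi_z\ge0$ such that, for all $v$ and $z$,*

$$g(v)_z=\sum_{r=1}^{r_z(v)}t_z(r)-\sum_{r=1}^{r_{z^-}(v)}t_{z^-}(r)+\xi_z .$$

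*The second sum is omitted when $z=\epsilon_1$.*

Let $G_z(v)=\sum_{x\le z}g(v)_x$. Taking partial sums in one direction and differences in the other, the formula in Definition 5 is equivalent to

$$G_z(v)=\sum_{x\le z}\xi_x+\sum_{r=1}^{r_z(v)}t_z(r)\qquad\text{for all }v\text{ and }z. \tag{4}$$

**Theorem 2** (Kohli and Laskowski). *Over the domain of single-peaked utilities, the truthful, anonymous mechanisms are exactly the generalized randomized medians.*

*Proof.* ($\Longleftarrow$) By (4), each $G_z$ is a nondecreasing function of $r_z$. In particular, $g$ is anonymous. Consider a voter with utility $u$ and type $\alpha$, and fix the other votes. Summation by parts gives

$$u\cdot g(v)=u(\epsilon_k)+\sum_{z<\epsilon_k}\big(u(z)-u(z^+)\big)\,G_z(v).$$

For $z\ge\alpha$, the coefficient is nonnegative and voting for $\alpha$ maximizes $r_z$. For $z<\alpha$, the coefficient is nonpositive and voting for $\alpha$ minimizes $r_z$. The honest vote thus maximizes every term.

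($\Longrightarrow$) For $0\le r\le n$, let $w^r$ be the vector whose first $r$ votes are $\epsilon_1$ and whose other votes are $\epsilon_k$. Fix $z<\epsilon_k$. The sets $\{x\le z\}$ and $\{x>z\}$ have single-peaked indicators, so by Lemma 1 a switch within either set preserves $G_z$. Move every vote in the first set to $\epsilon_1$ and every vote in the second to $\epsilon_k$. By anonymity,

$$G_z(v)=G_z\big(w^{r_z(v)}\big). \tag{5}$$

This also holds for $z=\epsilon_k$, where both sides equal $1$. Now put $\xi=g(w^0)$ and $t_z(r)=G_z(w^r)-G_z(w^{r-1})$. Lemma 1 with $S=\{x\le z\}$ gives $t_z(r)\ge0$, and a difference of probabilities is at most $1$. With these choices, the right side of (4) telescopes to the right side of (5). □

When $|B|=2$, every utility is single-peaked. Theorem 2 therefore also describes the truthful, anonymous mechanisms on the unrestricted two-candidate domain, as noted in [1].

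## VII. Discussion

The table shows what becomes of each part of the original necessity proof of Theorem 1.

| In [1], with steps from Appendix A | Here |
|---|---|
| Lemma 3 and Step 1: a switch affects only two candidates | Kept, as Lemma 1 and (1) |
| Steps 2 and 5: all switches move equal mass | The identity (2) |
| Step 3: reduction to functions of vote counts | Not needed |
| Lemmas 1 and 2 and Step 4: commuting switches, routing, and parallelograms | The single equation in Step 2 |
| Step 6: solving for the counting functions | Read off from (3) |
| Step 7: four cases of a likelihood ratio | One inequality |

The saving comes from settling the one-voter problem first. Equation (2) describes a voter's whole influence by one number, and that number can be measured at any candidate. The counting route of Section II-B must first use anonymity to construct a function for each candidate, and then compare the increments of these functions across candidates and across counts. Our proof skips that construction, which is why it also gives Corollary 1.

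The proofs use indifferent voters, as the model permits, but the theorems do not depend on this. Given $u$ and a maximizer $\alpha$, choose an injective single-peaked $h$ with peak $\alpha$. For small $\eta>0$, the utility $u+\eta h$ has no ties, is maximized at $\alpha$, and is single-peaked if $u$ is. Letting $\eta\to0$ shows that, on either domain, truthfulness for utilities without ties already implies Definition 3.

Kohli and Laskowski also derive privacy constraints on the transfers of a generalized randomized median [1, Theorem 3]. That calculation is separate from the two characterizations, and we have not revisited it.
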